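# Coverage of Bootstrap Confidence Regions for Level Sets When the Estimated Contour Is Rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies confidence regions for a density level set $\{f\ge\lambda\}\subset\mathbb R^d$, $d\ge2$, that are calibrated by bootstrapping the maximal error of a kernel estimator over the estimated contour, or over a tube around it. Existing theory requires that the gradient of $f$ is nonzero on the contour and is estimated consistently. For undersmoothed estimators we find the coverage without these requirements. It equals $(1-\alpha)^{\theta_n}+o(1)$ with an explicit exponent. At a regular level the regions are always asymptotically valid, and we give necessary and sufficient conditions for exactness. For small bandwidths, calibration on the estimated contour has limiting coverage $(1-\alpha)^{1/\pi}$ in the plane and $(1-\alpha)^{1/4}$ in space, for every Lipschitz density and almost every level. At levels with margin exponent below one its coverage tends to zero, and we determine the narrowest tube that restores validity.

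*AMS subject classifications.* Primary 62G07; secondary 62G09, 62G15, 60G70.

*Keywords and phrases.* Level sets, smooth bootstrap, undersmoothing, margin condition, Gaussian fields.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, $d\ge2$. For a level $\lambda>0$ put
$$C=\{f\ge\lambda\},\qquad C^-=\{f>\lambda\},\qquad \partial C=\{f=\lambda\}.$$
A kernel estimator $\hat f$ with bandwidth $h$ and a threshold $\hat b_n$ give inner and outer confidence limits for $C$, with coverage probability
$$\operatorname{cov}(\hat b_n)=P\big[\{\hat f>\lambda+\hat b_n\}\subset C^-\ \text{ and }\ C\subset\{\hat f\ge\lambda-\hat b_n\}\big].\tag{1.1}$$
Mammen and Polonik (2013) choose $\hat b_n$ as the bootstrap $(1-\alpha)$-quantile of the maximal error of $\hat f$ on the tube $\hat\Delta_n=\{|\hat f-\lambda|\le\beta_n\}$. Qiao and Polonik (2019) use the estimated contour itself, that is, $\beta_n=0$. Both papers prove $\operatorname{cov}(\hat b_n)\to1-\alpha$ by showing that only the true contour $\partial C$ matters in the limit. We ask what the coverage is when this reduction is false.

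The reduction can fail in two ways. If $nh^{d+2}$ stays bounded, the noise in $\nabla\hat f$ does not vanish and the estimated contour is rough. Such bandwidths arise naturally: when $f$ is only known to be Lipschitz, the bias bound is of order $h$, and undersmoothing means $nh^{d+2}\log n\to0$. The reduction can also fail because $\nabla f$ vanishes on $\partial C$.

With a rough contour there are two competing effects. The confidence limits can be violated away from $\partial C$, which calls for a larger threshold. The bootstrap maximum runs over too large a set, which produces a larger threshold. We compute both effects and obtain the following results.

- At a regular level the second effect is always at least as strong as the first, so the regions are asymptotically valid. They are exact if and only if $nh^{d+2}\to\infty$ and $\beta_n\sqrt{\log n}/h\to0$.
- At a regular level with $\beta_n=0$ and $nh^{d+2}\to0$, the coverage tends to $(1-\alpha)^{\omega_d}$, where
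$$\omega_d=\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)},\qquad \omega_2=\frac1\pi,\quad \omega_3=\frac14.\tag{1.2}$$
In the same situation, the exact quantile of the maximal error on the *true* contour gives coverage tending to zero.
- If $nh^{d+2}\log n\to0$, the limit $(1-\alpha)^{\omega_d}$ holds for every Lipschitz density at almost every level.
- At a level with margin exponent $\gamma<1$, validity requires a tube whose width is at least an explicit multiple of $(\log n)^{-\gamma/2}$ standard errors.

Section 2 gives a generic formula for coverage probabilities. Section 3 evaluates it for kernel density estimators, and shows that a modified bootstrap is exact at regular levels whether or not the contour is rough.

The closest earlier results are Theorem 3.1 of Mammen and Polonik (2013) and Theorem 2.2 of Qiao and Polonik (2019). Both need a nonvanishing gradient and $nh^{d+2}/(\log n)^3\to\infty$. They also give rates and allow for a non-negligible bias, which we do not. Regions based on the Hausdorff distance likewise rely on consistent gradient estimation (Chen et al., 2017; Cheng and Chen, 2019). Sommerfeld et al. (2018) and Telschow et al. (2023) derive limiting coverage for estimators with a tight weak limit, which is not available here. Bandwidths with $nh^{d+2}=O(1)$ occur in the central limit theorem of Mason and Polonik (2009) for the measure of the symmetric difference. The margin condition goes back to Polonik (1995) and Mammen and Tsybakov (1999).

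## 2 Construction of the regions and a formula for coverage probabilities

The event in (1.1) equals $\{W_n\le\hat b_n\}$, where
$$W_n=\max\Big\{\sup_{f\le\lambda}(\hat f-\lambda),\ \sup_{f\ge\lambda}(\lambda-\hat f)\Big\}.\tag{2.1}$$
Here $\hat f(x)=n^{-1}\sum_iK_h(x-X_i)$ with $K_h=h^{-d}K(\cdot/h)$. Let $\hat f_g$ be the same estimator with bandwidth $g$. Draw $n$ observations from $\hat f_g$, and let $\hat f^*$ be their kernel estimator with bandwidth $h$. Write $P^*$ for probability given the original sample, and put
$$Z_n^*=\sup_{\hat\Delta_n}|\hat f^*-\hat f_g|,\qquad Z_n^0=\sup_{\partial C}|\hat f-f|.$$
Let $W_n^*$ be (2.1) with $(\hat f,f)$ replaced by $(\hat f^*,\hat f_g)$. A $(1-\alpha)$-quantile of a bootstrap statistic $S_n^*$, $0<\alpha<1$, is any random variable between $\inf\{t:P^*(S_n^*\le t)\ge1-\alpha\}$ and $\sup\{t:P^*(S_n^*\le t)\le1-\alpha\}$.

We write $|A|$ for Lebesgue measure, $A_\rho$ for the closed $\rho$-neighborhood of $A$, and $B_\rho(s)$ for a closed ball. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a function $v$, $\|v\|_{(L)}$ is the supremum over $B_L(0)$ of the maximum of $|v|$, $\|\nabla v\|$ and the operator norm $\|\nabla^2v\|$.

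### 2.1 Coverage in terms of two effective volumes

Put $\Psi(u)=(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}$.

**Conditions (Q):** There are positive numbers $\sigma_n,J_n,J_n^*$ and $u_n\to\infty$, with $\log J_n\sim u_n^2/2$, such that for every nonrandom sequence $u\sim u_n$,
$$P(W_n\le\sigma_nu)=\exp\{-\Psi(u)J_n\}+o(1),\tag{Q1}$$
$$P^*(S_n^*\le\sigma_nu)=\exp\{-\Psi(u)J_n^*\}+o_P(1).\tag{Q2}$$

**Lemma 2.1** *Under (Q), every $(1-\alpha)$-quantile $\hat b_n$ of $S_n^*$ satisfies*
$$\operatorname{cov}(\hat b_n)=(1-\alpha)^{J_n/J_n^*}+o(1).$$

The proofs of all lemmas are in the Appendix.

### 2.2 A generic approach for verifying (Q1) and (Q2)

Let $G$ be a centered stationary Gaussian field on $\mathbb R^d$ with $C^3$ paths. Suppose that its covariance function $r$ has compact support, with $r(0)=1$ and $\nabla^2r(0)=-I$.

A *barrier* consists of two compact sets $A^+,A^-$ and a continuous function $m\ge0$. For a level $u$ define
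$$H^\pm(s)=\inf\Big\{u\,m(t)+\tfrac12u^2\|t-s\|^2:\ t\in A^\pm\cap B_1(s)\Big\},\qquad J(p)=\sum_\pm\int e^{-pH^\pm(s)}\,ds,$$
where $\inf\emptyset=\infty$.

**Lemma 2.2** *Let the barrier and $u$ depend on $n$, with $u\to\infty$. Suppose that*
$$|(A^+\cup A^-)_1|\le e^{(1+o(1))u^2/2}\qquad\text{and}\qquad J(1/4)=O(J(1)).$$
*Then*
$$P\big(G\le u+m\text{ on }A^+\ \text{ and }\ -G\le u+m\text{ on }A^-\big)=\exp\{-\Psi(u)J(1)\}+o(1).$$

**Remarks.** (i) No smoothness of $A^\pm$ is assumed. This allows us to apply the lemma conditionally to the estimated contour.

(ii) The proof adapts an idea of Azaïs and Wschebor (2014); see also Azaïs and Pham (2016). A high excursion is nearly a ball around a local maximum, so tail probabilities on a fixed set are governed by the volumes of its neighborhoods. We combine this with the classical Poisson approximation for high excursions (Piterbarg, 1996). For $m=0$, $J(1)$ is a rescaled and truncated Wills functional (see Vitale, 1996).

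## 3 Coverage for level sets of a density via a kernel estimator and the bootstrap

Let
$$\sigma_n^2=\frac{\lambda\int K^2}{nh^d},\qquad \tau_n^2=\frac{\lambda\int(\partial_1K)^2}{nh^{d+2}},\qquad \ell_n=\frac{\sigma_n}{\tau_n}.$$
On $\partial C$, $\sigma_n$ and $\tau_n$ are the asymptotic standard errors of $\hat f$ and of $\partial_1\hat f$. The length $\ell_n$ is a constant multiple of $h$.

**(A) Assumptions on $f$, the kernel and the bandwidths:**

(A.i) $f$ is Lipschitz continuous and $0<\lambda<\max f$.

(A.ii) $K$ is a symmetric $C^4$ density supported in $[-1,1]^d$, and $\int\nabla K\nabla K^\top$ is a multiple of the identity.

(A.iii) For some $\epsilon_0>0$, $nh^d\ge n^{\epsilon_0}$ and $h\log n\le g\le n^{-\epsilon_0}$.

(A.iv) $\sup|K_h*f-f|=o(\sigma_n/\sqrt{\log n})$.

The last part of (A.ii) holds for radial kernels and for products of identical symmetric factors. Condition (A.iv) holds if $nh^{d+2}\log n\to0$. It also holds if $\nabla f$ is Lipschitz and $nh^{d+4}\log n\to0$.

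Call the level $\lambda$ *regular* if $f$ has a uniformly continuous gradient that does not vanish on $\partial C$. In that case let $\nu$ be surface measure on $\partial C$ weighted by $1/\|\nabla f\|$, and put $a_n(x)=\|\nabla f(x)\|/\tau_n$. With $\xi\sim N(0,I_d)$ and the first unit vector $e_1$, define
$$\psi_+(a)=E(a+\xi_1)_+=a\Phi(a)+\varphi(a),\qquad \psi(a)=E\|ae_1+\xi\|.$$
For $a\ge0$ both functions are 1-Lipschitz and of exact order $1+a$, and
$$a<\psi_+(a)<\psi(a).\tag{3.1}$$
From now on $\hat b_n$ denotes a $(1-\alpha)$-quantile of $Z_n^*$.

**Theorem 3.1** *Assume (A), let $\lambda$ be regular, and put $u_n=\sqrt{2\log((h+\sigma_n)h^{-d})}$.*

*(a) For every sequence $\beta_n\ge0$ we have $\operatorname{cov}(\hat b_n)=(1-\alpha)^{\theta_n}+o(1)$, where*
$$\theta_n=\frac{\int\psi_+(a_n)\,d\nu}{\int\big\{\psi(a_n)+\sqrt{2/\pi}\;u_n\beta_n/\sigma_n\big\}\,d\nu}.$$

*(b) If $b_n^0$ is a $(1-\alpha)$-quantile of $Z_n^0$, then $\operatorname{cov}(b_n^0)=(1-\alpha)^{\theta_n^0}+o(1)$, where*
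$$\theta_n^0=\frac{\int\psi_+(a_n)\,d\nu}{\int a_n\,d\nu}.$$

*(c) If $ng^{d+2}/\log n\to\infty$ and $\tilde b_n$ is a $(1-\alpha)$-quantile of $W_n^*$, then $\operatorname{cov}(\tilde b_n)\to1-\alpha$.*

**Corollary 3.2** *Assume (A) and let $\lambda$ be regular. Then $\liminf\operatorname{cov}(\hat b_n)\ge1-\alpha$, and*
$$\operatorname{cov}(\hat b_n)\to1-\alpha\quad\Longleftrightarrow\quad nh^{d+2}\to\infty\ \text{ and }\ \beta_n\sqrt{\log n}/h\to0.$$
*If $nh^{d+2}\to0$ and $\beta_n=0$, then $\operatorname{cov}(\hat b_n)\to(1-\alpha)^{\omega_d}$ and $\operatorname{cov}(b_n^0)\to0$.*

We next drop regularity. Let $V(t)=|\{|f-\lambda|\le t\}|$, and suppose that for some $c_0>0$, $0<\gamma\le1$ and $\gamma'\in\mathbb R$,
$$V(t)\sim c_0\,t^\gamma(\log(1/t))^{\gamma'}\qquad\text{as }t\downarrow0.\tag{3.2}$$
Exponents $\gamma>1$ cannot occur under (A.i); see the proof of Corollary 3.4.

**Theorem 3.3** *Assume (A), (3.2), $\beta_n=o(\sigma_n)$, and one of the following conditions:*

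*(B.i) $nh^{d+2}\log n\to0$;*

*(B.ii) for some $\epsilon_1>0$, $h\le n^{-\epsilon_1}\sigma_n^\gamma$, and each contour $\{f=v\}$ can be covered by $O(\delta^{1-d})$ balls of radius $\delta$, uniformly in $|v-\lambda|\le\epsilon_1$ and $0<\delta\le1$.*

*Put $u_n=\sqrt{2\log(\sigma_n^\gamma h^{-d})}$. Then $\operatorname{cov}(\hat b_n)=(1-\alpha)^{\theta_n}+o(1)$, where*
$$\theta_n=\frac{u_n^{1-\gamma}\,E(\xi_1)_+^\gamma}{E\|\xi\|+\sqrt{2/\pi}\;u_n\beta_n/\sigma_n}.$$

**Corollary 3.4** *(a) Let $f$ be any Lipschitz density. Assume (A.ii), (A.iii), $nh^{d+2}\log n\to0$ and $\beta_n=0$. Then $\operatorname{cov}(\hat b_n)\to(1-\alpha)^{\omega_d}$ for almost every $\lambda\in(0,\max f)$.*

*(b) In Theorem 3.3 let $\gamma<1$. If $\beta_n=0$, then $\operatorname{cov}(\hat b_n)\to0$. In general, $\liminf\operatorname{cov}(\hat b_n)\ge1-\alpha$ if and only if*
$$\liminf\,u_n^\gamma\beta_n/\sigma_n\ \ge\ \sqrt{\pi/2}\;E(\xi_1)_+^\gamma.$$

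**Remarks.** (i) The functions in (3.1) have a geometric interpretation, which is not used in the proofs. The quantity $\tau_n\int a_n\,d\nu$ is the area of $\partial C$. In the Gaussian approximation, $\tau_n\int\psi(a_n)\,d\nu$ is the expected area of the estimated contour. Likewise $\tau_n\int\psi_+(a_n)\,d\nu$ is the expected area of its projection onto $\partial C$, counting every sheet that faces the same way as $\partial C$. For small $h$ the sheets point in all directions. This explains why $\omega_d$ is Cauchy's ratio between the mean shadow and the surface area of a convex body.

(ii) Mammen and Polonik (2013) take $\beta_n\gg\sigma_n\sqrt{\log n}$. At a regular level with $nh^{d+2}=O(\log^2n)$, Theorem 3.1(a) shows that every such choice has coverage tending to one.

(iii) Theorem 3.1(c) simulates the coverage event itself. A similar device is used in geostatistics by French and Sain (2013).

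The proofs use the following strong approximation. With a white noise $\mathbb B$ on $\mathbb R^d$, define $G$ by
$$G(x/\ell_n)=\Big(h^d\int K^2\Big)^{-1/2}\int K\Big(\frac{x-y}h\Big)\,\mathbb B(dy).$$
The law of $G$ does not depend on $n$. By (A.ii) it has the properties required in Section 2.2.

**Lemma 3.5** *Assume (A.ii) and (A.iii). Let $T_n$ be subsets of a fixed ball. Let $\hat f$ be based on a sample from a density $f_n$ with $|f_n-\lambda|\le(\log n)^{-2}$ on $(T_n)_{2\sqrt d\,h}$. Then, on a suitable probability space,*
$$\sup_{x\in T_n}\big|\sigma_n^{-1}(\hat f-E\hat f)(x)-G(x/\ell_n)\big|=O_P\big((\log n)^{-3/2}\big).$$

**Proof of Theorems 3.1 and 3.3.** We verify (Q) and apply Lemma 2.1. In both theorems $u_n^2\asymp\log n$, because $d\ge2$ and, in Theorem 3.3, $\sigma_n^\gamma\ge h$ for large $n$. Statements proved for arbitrary nonrandom sequences will also be applied given the sample. This is justified by passing to almost surely convergent subsequences.

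*Reduction to a Gaussian field.* We use a standard bound. Let $\tilde K$ be Lipschitz and supported in $[-2,2]^d$, let the sampling density be bounded, and let $h\le b\le1$. Then
$$\sup_x\Big|\frac1n\sum_i\tilde K_b(x-X_i)-E\tilde K_b(x-X_1)\Big|=O_P\Big(\sqrt{\frac{\log n}{nb^d}}\Big),\tag{3.3}$$
uniformly for bounded Lipschitz constants and uniformly bounded densities. This follows from the maximal inequality in Proposition 1 of Einmahl and Mason (2005), since the translates of $\tilde K(\cdot/b)$ have uniformly polynomial covering numbers.

Put $w_n=(1+h/\sigma_n)\log n$ for Theorem 3.1 and $w_n=\log n$ for Theorem 3.3. Define
$$\mu(t)=\frac{f(\ell_nt)-\lambda}{\sigma_n},\qquad Y(t)=\frac{\hat f(\ell_nt)-\lambda}{\sigma_n},\qquad \kappa=\frac{\beta_n}{\sigma_n},$$
$$D=\{|\mu|\le w_n\},\qquad A=\{|Y|\le\kappa\}.$$
For now assume $\kappa\le w_n/\log n$, which is automatic in Theorem 3.3. A Lipschitz density vanishes at infinity, so the sets $\ell_nD$ lie in a fixed ball.

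By (3.3) and (A.iv), $\sup|Y-\mu|=O_P(\sqrt{\log n})$. Hence, with probability tending to one, $A\subset D$ and $Y$ has the sign of $\mu$ outside $D$. By Lemma 3.5 and (A.iv), there are numbers $\delta_n=o(1/u_n)$ with
$$P\Big(\sup_{D_2}|Y-\mu-G|\le\delta_n\Big)\to1.\tag{3.4}$$
Up to $o(1)$, $P(W_n\le\sigma_nu)$ therefore lies between the probabilities in Lemma 2.2 at the levels $u\pm\delta_n$, for the barrier
$$A^\pm=D\cap\{\pm\mu\le0\},\qquad m=|\mu|.\tag{3.5}$$

The bootstrap bias $K_h*\hat f_g-\hat f_g$ has expectation $K_g*(K_h*f-f)$, which is negligible by (A.iv). To its centered part apply (3.3) with $b=g$ and $\tilde K=(g/h)(K_{h/g}*K-K)$. This gives the uniform bound
$$O_P\big(\sigma_n(h/g)^{1+d/2}\sqrt{\log n}\big)=o_P(\sigma_n/u_n).$$
Moreover, $\sup|\hat f_g-f|$ tends to zero at a polynomial rate, so Lemma 3.5 applies conditionally with $f_n=\hat f_g$. Thus $P^*(Z_n^*\le\sigma_nu)$ is bracketed in the same way, for the barrier
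$$A^\pm=A,\qquad m=0.\tag{3.6}$$

Write $J(p)$ and $J^*(p)$ for the functionals of (3.5) and (3.6). We have $\Psi(u\pm\delta_n)\sim\Psi(u)$, and $e^{-x(1+o(1))}=e^{-x}+o(1)$ uniformly in $x\ge0$. It therefore suffices to show that $\log|D_1|\le(1+o(1))u_n^2/2$ and that, for all $u\sim u_n$,
$$J(1)\sim J_n,\qquad J(1/4)=O(J_n),\tag{3.7}$$
together with the same two relations, in probability, for $J^*(\cdot)$ and $J_n^*$.

*A law of large numbers for the tube.* Let $\Pi$ be the law of $\min(\mathcal R/u,1)$, where $P(\mathcal R\ge z)=e^{-z^2/2}$. By Fubini's theorem,
$$J^*(1)=2\int|A_\rho|\,\Pi(d\rho).$$
Also $\int\rho\,d\Pi\sim\sqrt{\pi/2}/u$ and $\int\rho^2\,d\Pi\le2/u^2$. The functional $J^*(1/4)$ is obtained by replacing $u$ with $u/2$. The calculations below use only $u\asymp u_n$, so they also give the required bound on $J^*(1/4)$.

By the intermediate value theorem, $s\in A_\rho$ if and only if $\min_{B_\rho(s)}Y\le\kappa$ and $\max_{B_\rho(s)}Y\ge-\kappa$. For real $k$, possibly negative, let
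$$\mathcal E(s,\rho,k)=\Big\{\min_{B_\rho(s)}(\mu+G)\le k,\ \ \max_{B_\rho(s)}(\mu+G)\ge-k\Big\},$$
$$U(k)=2\int\!\!\int_{D_1}1_{\mathcal E(s,\rho,k)}\,ds\,\Pi(d\rho).$$
By (3.4), $U(\kappa-\delta_n)\le J^*(1)\le U(\kappa+\delta_n)$ with probability tending to one. The variable $U(k)$ is the integral of a bounded nonnegative field with a fixed range of dependence, so $\operatorname{Var}U(k)=O(EU(k))$. It is thus enough to prove
$$EU(\kappa\pm\delta_n)\sim J_n^*\to\infty.\tag{3.8}$$

*Verification of (Q1) at a regular level.* With part (c) in mind, we allow $f$ in the definition of $\mu$ to be replaced by $C^1$ functions $f_n$ such that $f_n\to f$ and $\nabla f_n\to\nabla f$ uniformly.

Fix $\epsilon\in(0,1/2)$. Cover $\partial C$ by finitely many open balls, centered at points $x_j\in\partial C$, on which $\|\nabla f-\nabla f(x_j)\|\le\frac\epsilon2\|\nabla f(x_j)\|$. Take continuous functions $\chi_j\ge0$, compactly supported in these balls, that sum to one near $\partial C$. Put
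$$\nu_j=\int\chi_j\,d\nu,\qquad \mathbf a_j=\nabla f(x_j)/\tau_n,\qquad a_j=\|\mathbf a_j\|.$$

By the coarea formula, the image of $\chi_j\,dx$ under $f_n$ has at $v$ a density equal to the surface integral of $\chi_j/\|\nabla f_n\|$ over $\{f_n=v\}$. Within the $j$th ball this surface is a graph over the hyperplane orthogonal to $\mathbf a_j$. Dominated convergence then shows that the density tends to $\nu_j$ as $n\to\infty$ and $v\to\lambda$. Consequently, uniformly over Borel sets $S\subset[-2w_n,2w_n]$,
$$\int\chi_j(\ell_ns)\,1\{\mu(s)\in S\}\,ds=\sigma_n\ell_n^{-d}\,(\nu_j+o(1))\,|S|.\tag{3.9}$$
Since $\|\nabla\mu\|=O(h/\sigma_n)=o(w_n)$, we have $D_1\subset\{|\mu|\le2w_n\}$. Hence $|D_1|=O((h+\sigma_n)h^{-d}\log n)$, as required.

For large $n$, if $\chi_j(\ell_ns)>0$ and $\|t-s\|\le1$, then
$$|\mu(t)-\mu(s)-\mathbf a_j^\top(t-s)|\le\epsilon a_j\|t-s\|.\tag{3.10}$$
Define
$$\Lambda_a(y)=\min_{z\ge0}\Big\{z+\frac{(z-y)^2}{2a^2}\Big\}=\begin{cases}y^2/(2a^2),&y\le a^2,\\ y-a^2/2,&y>a^2.\end{cases}$$
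Put $y=-u\mu(s)$. Taking $z=-u\mu(t)$ in (3.10) gives $H^+(s)\ge\Lambda_{(1+\epsilon)a_j}(y)$.

For a reverse bound, suppose that $\Lambda_{(1-\epsilon)a_j}(y)\le u$, and let $z$ be the minimizer. Then $z\le u$ and
$$\rho:=\frac{|z-y|}{(1-\epsilon)a_ju}\le\sqrt{2/u}.$$
Moving from $s$ by at most $\rho$ in one of the directions $\pm\mathbf a_j$, we reach a point $t$ with $-u\mu(t)=z$. This point lies in $A^+$, so $H^+(s)\le\Lambda_{(1-\epsilon)a_j}(y)$. The same bounds hold for $H^-$ with $y=u\mu(s)$.

Direct integration gives $\int e^{-\Lambda_a}=\sqrt{2\pi}\,\psi_+(a)$. Furthermore,
$$\{\Lambda_a\le v\}\subset[-a\sqrt{2v},\,v+a\sqrt{2v}].$$
It follows that $\int e^{-\Lambda_a/4}=O(1+a)$, and hence $\int_{\Lambda_a>u}e^{-\Lambda_a}=o(1+a)$. It also follows that the values of $\mu(s)$ in the reverse bound lie in $[-w_n,w_n]$. Now (3.9) yields
$$J(1)=(1+O(\epsilon)+o(1))\,M_n\sum_j\nu_j\psi_+(a_j),\qquad M_n=\frac{2\sqrt{2\pi}\,\sigma_n}{\ell_n^d\,u_n},$$
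and $J(1/4)$ is of the same order. Since $\epsilon$ is arbitrary, (3.7) holds with
$$J_n=M_n\int\psi_+(a_n)\,d\nu\ \asymp\ \frac{h+\sigma_n}{h^du_n}.$$
In particular $\log J_n\sim u_n^2/2$.

*Verification of (Q2) at a regular level.* Let $\underline G_j$ and $\overline G_j$ be the minimum and maximum of $\mathbf a_j^\top t+G(t)$ over $B_\rho(0)$. Put $I_j(k)=[\underline G_j-k,\overline G_j+k]$, which is empty if its endpoints are reversed. Suppose $\chi_j(\ell_ns)>0$. By (3.10) and stationarity, $P(\mathcal E(s,\rho,\kappa\pm\delta_n))$ lies between the two values of
$$P\big(-\mu(s)\in I_j(k)\big),\qquad k=\kappa\pm(\delta_n+\epsilon a_j\rho).$$
For both choices of $k$, Taylor's formula gives
$$|I_j(k)|=2\kappa+2\rho\|\mathbf a_j+\nabla G(0)\|+O\big(\delta_n+\epsilon a_j\rho+\rho^2\|G\|_{(1)}\big).$$
On the event $\|G\|_{(1)}\le\sqrt{\log n}$ we have $I_j(k)\subset[-w_n,w_n]$. The complementary event contributes $o(\kappa+\delta_n+\rho(1+a_j))$ to $E|I_j(k)|$.

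Apply (3.9) for fixed $G$, take expectations using $\nabla G(0)\sim N(0,I_d)$, and integrate over $\rho$. We obtain
$$EU(\kappa\pm\delta_n)=(1+O(\epsilon)+o(1))\,2\sigma_n\ell_n^{-d}\sum_j\nu_j\Big\{2\kappa+\frac{\sqrt{2\pi}}u\,\psi(a_j)\Big\}.$$
Thus (3.8) holds with
$$J_n^*=M_n\int\big\{\psi(a_n)+\sqrt{2/\pi}\;u_n\kappa\big\}\,d\nu.$$
This proves Theorem 3.1(a) for $\beta_n\le h+\sigma_n$. At $\beta_n=h+\sigma_n$ we have $\theta_n=O(1/u_n)$. Since $Z_n^*$ increases with $\beta_n$, both the coverage and $(1-\alpha)^{\theta_n}$ tend to one along any subsequence with larger $\beta_n$. This completes part (a).

For part (b) the barrier is $A^\pm=\{\mu=0\}$, $m=0$. Its functional is found by the preceding calculation with $G$, $\kappa$ and $\delta_n$ set to zero. The intervals then have length $2\rho a_j(1\pm\epsilon)$. Hence (Q2) holds for an independent copy of $Z_n^0$, with $J_n^*=M_n\int a_n\,d\nu$.

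For part (c), apply (3.3) to the partial derivatives of $K$. Together with the uniform continuity of $\nabla f$, this gives $\sup\|\nabla\hat f_g-\nabla f\|\to0$ in probability. The bootstrap bias was shown above to be negligible. The Gaussian reduction and the verification of (Q1) therefore apply conditionally with $f_n=\hat f_g$. They give (Q2) for $W_n^*$ with $J_n^*=J_n$. Theorem 3.1 is proved.

*Verification of (Q1) under the margin condition.* Put $V_n=\ell_n^{-d}V(\sigma_n)$, so that $\log V_n\sim u_n^2/2$. Since $|\log\sigma_n|\asymp\log n$, condition (3.2) gives
$$|\{|\mu|\le y\}|\sim V_ny^\gamma\qquad\text{uniformly for }(\log n)^{-2}\le y\le2\log n.\tag{3.11}$$
Let $\eta_n=\max\{\operatorname{Lip}(f)/\tau_n,\,1/\log n\}$ under (B.i), and $\eta_n=1/\log n$ under (B.ii). In both cases $\eta_n=o(1/u_n)$. Call $s\in D_1$ *flat* if $|\mu-\mu(s)|\le\eta_n$ on $B_1(s)$.

Under (B.i) every point is flat. Under (B.ii), a point of $D_1$ that is not flat lies within distance one of a contour $\{\mu=j\eta_n\}$, with $j$ an integer and $|j\eta_n|\le\log n+\eta_n$. There are $O(\log^2n)$ such contours. The points that are not flat therefore have volume
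$$O(h^{1-d}\log^2n)=O(n^{-\epsilon_1/2}V_n).$$
All our integrands are bounded, and all leading terms are at least of order $V_n/u_n$, so these points can be ignored. Flat points satisfy $|\mu|\le2\log n$. Thus $|D_1|=O(V_n\log n)$, as required.

At a flat point, $H^\pm(s)\ge u|\mu(s)|-u\eta_n$. Moreover, at most one of $H^\pm(s)$ is finite unless $|\mu(s)|\le\eta_n$. By (3.11) this exceptional set has volume $o(V_nu^{-\gamma})$. For $s\in D$, taking $t=s$ gives $\min_\pm H^\pm(s)\le u|\mu(s)|$. Hence, for $p\in\{1/4,1\}$, (3.11) and dominated convergence give
$$J(p)\sim V_n\int_0^\infty e^{-z}\Big(\frac z{pu}\Big)^\gamma dz.$$
This is (3.7) with $J_n=\Gamma(1+\gamma)V_nu_n^{-\gamma}$.

*Verification of (Q2) under the margin condition.* Put
$$F(y,\rho,k)=P\Big(\min_{B_\rho(0)}G\le y+k,\ \max_{B_\rho(0)}G\ge y-k\Big).$$
In Section 5.4 we show that, uniformly in $y\in\mathbb R$, $0\le\rho\le1$ and $|k|\le1$,
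$$F(y,\rho,k)=2\varphi(y)\,E(k+\rho\|\xi\|)_++O\big((\rho^2+k^2)e^{-|y|}\big).\tag{3.12}$$
At a flat point, $P(\mathcal E(s,\rho,\kappa\pm\delta_n))$ lies between the values $F(-\mu(s),\rho,\kappa\pm(\delta_n+\eta_n))$. Since $\kappa\to0$, its $\Pi$-integral equals
$$\Big(2\kappa+\frac{\sqrt{2\pi}}uE\|\xi\|\Big)\varphi(\mu(s))+o\Big(\kappa+\frac1u\Big)e^{-|\mu(s)|}.$$
By (3.11), $\int_{D_1}e^{-|\mu|}=O(V_n)$ and
$$\int_{D_1}\varphi(\mu)\sim V_n\int_0^\infty\varphi(y)\gamma y^{\gamma-1}dy=V_n\,\frac{2^{\gamma/2}\,\Gamma(1+\gamma/2)}{\sqrt{2\pi}}.$$
So (3.8) holds with
$$J_n^*=2^{1+\gamma/2}\,\Gamma(1+\gamma/2)\,\frac{V_n}{u_n}\Big(E\|\xi\|+\sqrt{2/\pi}\;u_n\kappa\Big).$$
By the duplication formula, $\Gamma(1+\gamma)/\{2^{1+\gamma/2}\Gamma(1+\gamma/2)\}=E(\xi_1)_+^\gamma$. Theorem 3.3 follows. $\square$

**Proof of Corollary 3.2.** By (3.1), $\theta_n<1$. If $nh^{d+2}$ is bounded along a subsequence, so is $a_n$, and $\theta_n$ stays bounded away from one along it. If $nh^{d+2}\to\infty$, then $\psi_+(a_n)\sim\psi(a_n)\sim a_n$ uniformly on $\partial C$. In that case
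$$1/\theta_n=1+o(1)+(c+o(1))\,u_n\beta_n/h$$
for some $c>0$. This proves the equivalence. If $nh^{d+2}\to0$, then $a_n\to0$ uniformly. Hence $\theta_n^0\to\infty$, while for $\beta_n=0$ we get $\theta_n\to E(\xi_1)_+/E\|\xi\|=\omega_d$. $\square$

**Proof of Corollary 3.4.** The set $\{f>\lambda\}$ contains a ball. Every line through this ball parallel to $e_1$ meets $\partial C$, and so it meets $\{|f-\lambda|\le t\}$ in length at least $2t/\operatorname{Lip}(f)$. By Fubini's theorem, $V(t)\ge ct$ for some $c>0$.

The monotone function $v\mapsto|\{f\ge v\}|$ has a finite derivative at almost every $\lambda$. At such a level $V(t)/t$ converges, and the limit is positive by the preceding bound. Thus (3.2) holds with $\gamma=1$, and Theorem 3.3 gives (a).

For (b), note that $1/\theta_n=o(1)+\sqrt{2/\pi}\,u_n^\gamma\beta_n/\{\sigma_nE(\xi_1)_+^\gamma\}$. $\square$

## 4 Examples and outlook

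Take $\beta_n=0$ and a radial density in the plane. If the contour is a regular circle, then $a_n$ is constant on it. The exponent $\theta_n$ is about $0.88$ for $a_n=2$ and $0.70$ for $a_n=1$. As $a_n\to0$, a nominal 95% region has limiting coverage 98.4%. In three dimensions the corresponding value is 98.7%.

For a Morse density every level in $(0,\max f)$ has $\gamma=1$. At a saddle in the plane, $V(t)$ is of order $t\log(1/t)$. Under (B.i) the limit $(1-\alpha)^{\omega_d}$ therefore persists at levels where the topology of $C$ changes.

Degenerate critical points behave differently. Let $f$ be a smooth, radially nonincreasing density with Lipschitz gradient, and suppose that $f(x)=\lambda-c(\|x\|-1)^3$ near the unit sphere, with $c>0$. Then $\gamma=1/3$. All bandwidths in (A.iii) with $nh^{d+4}\log n\to0$ satisfy (A.iv) and (B.ii). So with $\beta_n=0$ the coverage tends to zero even under conventional undersmoothing, although $\partial C$ is a sphere. Corollary 3.4(b) gives the width needed to repair this.

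Several questions remain open. We have not obtained rates for the $o(1)$ terms, and the extreme value approximation suggests that they decay slowly. Critical levels with $\gamma=1$ are not covered when $nh^{d+2}$ is bounded away from zero. For nonsmooth kernels the high excursions are no longer approximately balls, and we expect constants other than $\omega_d$.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

By passing to subsequences, assume that $J_n/J_n^*\to\theta\in[0,\infty]$. Put $q_0=-\log(1-\alpha)$. For $q>0$ let $v_n$ be the largest solution of $\Psi(v_n)J_n=q$. Then $v_n\sim u_n$, so
$$P(W_n\le\sigma_nv_n)\to e^{-q},\qquad P^*(S_n^*\le\sigma_nv_n)\to e^{-q/\theta}\ \text{ in probability}.$$
If $q<\theta q_0$, then $\hat b_n\le\sigma_nv_n$ with probability tending to one, and so $\limsup\operatorname{cov}(\hat b_n)\le e^{-q}$. If $q>\theta q_0$, then $\hat b_n\ge\sigma_nv_n$ with probability tending to one, and so $\liminf\operatorname{cov}(\hat b_n)\ge e^{-q}$. Let $q\to\theta q_0$. $\square$

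### 5.2 Proof of Lemma 2.2

Let $r$ vanish outside $B_R(0)$, and put $L=R+2\sqrt d+1$. Let $\mathcal Q$ be the family of half-open unit lattice cubes that meet $(A^+\cup A^-)_L$. A packing argument gives $\#\mathcal Q\le e^{(1+o(1))u^2/2}$.

Fix $\eta\in(0,1/2)$. Since $r$ has compact support, $|r(t)|<1$ for $t\ne0$. We can therefore choose $\rho\in(0,1)$ and $\epsilon\in(0,\rho^2/2)$ such that
$$\|\nabla^2r+I\|+\epsilon\le\eta\ \text{ on }B_\rho(0),\qquad |r|+\epsilon<1\ \text{ outside }B_\rho(0).$$

A *peak* is a point $s$ with $\nabla G(s)=0$ and $|G(s)|>u$. Its sign is the sign of $G(s)$. A peak of sign $\pm$ is *good* if $\|\pm u^{-1}G(s+\cdot)-r\|_{(L)}\le\epsilon$, and *bad* otherwise. At a good positive peak we have $G(s)\le(1+\epsilon)u$, $|G|<u$ on $B_L(s)\setminus B_\rho(s)$, and
$$\tfrac12(1-\eta)u\|t-s\|^2\le G(s)-G(t)\le\tfrac12(1+\eta)u\|t-s\|^2,\qquad t\in B_\rho(s).\tag{5.1}$$
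Since $G$ is strictly concave on $B_\rho(s)$, the ball $B_L(s)$ contains no other peak. Negative peaks are treated symmetrically.

*Expected numbers of peaks.* Given $G(0)=y$ and $\nabla G(0)=0$, the field has the law of $yr+\tilde G$, where $\tilde G=G-G(0)r+\nabla G(0)^\top\nabla r$. We use the Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4 and Proposition 6.5), which applies because $\nabla G$ is $C^2$ with nondegenerate marginals. It states that the pairs $(s,G(s))$ belonging to positive peaks have intensity
$$(2\pi)^{-d/2}\,E\big|\det(-yI+\nabla^2\tilde G(0))\big|\,\varphi(y)\,ds\,dy,\qquad y>u.\tag{5.2}$$
For bad peaks, the indicator of $\|u^{-1}(yr+\tilde G)-r\|_{(L)}>\epsilon$ is inserted in the expectation. This event requires $y-u>\epsilon u/(2\|r\|_{(L)})$ or $\|\tilde G\|_{(L)}>\epsilon u/2$. By the Cauchy–Schwarz inequality and Gaussian concentration, there is a $c>0$ such that, for large $u$,
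$$E\,\#\{\text{bad peaks in a unit cube}\}\le e^{-(1+c)u^2/2}.\tag{5.3}$$

For $p=1\pm\eta$, let $N(p)$ count the positive peaks with $G(s)>u+pH^+(s)/u$ and the negative peaks with $-G(s)>u+pH^-(s)/u$. The expectation in (5.2) is $y^d(1+o(1))$. So the intensity of positive peaks above height $y$ is $\Psi(y)(1+o(1))$. Also, uniformly in $z\ge0$,
$$\Psi(u+z/u)/\Psi(u)=e^{-z}+o(1)e^{-z/2},\qquad |e^{-pz}-e^{-z}|\le4\eta e^{-z/4}.$$
Using $J(1/4)=O(J(1))$, we conclude that
$$EN(p)=\Psi(u)J(1)\,(1+O(\eta)+o(1)).\tag{5.4}$$

*Poisson approximation.* Let $I_Q$ indicate that the cube $Q\in\mathcal Q$ contains a peak counted in $N(p)$. Write $Q\sim Q'$ if the two cubes are at distance at most $R$. Then $I_Q$ is independent of $\{I_{Q'}:Q'\not\sim Q\}$. By Theorem 1 of Arratia et al. (1989),
$$\Big|P(N(p)=0)-e^{-\sum_QEI_Q}\Big|\le\sum_{Q\sim Q'}EI_Q\,EI_{Q'}+\sum_{Q\sim Q',\,Q\ne Q'}E(I_QI_{Q'}).$$
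The first sum is $O(\#\mathcal Q\cdot\Psi(u)^2)=o(1)$. Two distinct peaks within distance $L$ are both bad. Hence (5.3) shows that the second sum tends to zero, and also that $EN(p)-\sum_QEI_Q\to0$. Therefore
$$P(N(p)=0)=e^{-EN(p)}+o(1).\tag{5.5}$$

*Peaks and barrier crossings.* By Gaussian concentration, $P(\sup_Q|G|>u)\le e^{-(1-o(1))u^2/2}$. Points at distance $L$ lie in cubes on which the restrictions of $G$ are independent. Together with (5.3), this shows that the following two statements hold with probability tending to one:

- All peaks in the cubes of $\mathcal Q$ are good.
- There are no $t\in A^+\cup A^-$ and $t'$ with $\|t-t'\|=L$ such that both $|G(t)|$ and $|G(t')|$ exceed $u$.

We work on this event. Suppose $G(t)>u+m(t)$ for some $t\in A^+$. The maximum of $G$ over $B_L(t)$ is then attained at an interior point $s$, which is a good positive peak. Hence $t\in B_\rho(s)$, and (5.1) gives $u(G(s)-u)>(1-\eta)H^+(s)$. So $N(1-\eta)\ge1$.

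Conversely, let $s$ be a positive peak counted in $N(1+\eta)$. There is a $t\in A^+$ with
$$u\,m(t)+\tfrac12(1+\eta)u^2\|t-s\|^2<u(G(s)-u)\le\epsilon u^2.$$
Then $\|t-s\|<\rho$, and (5.1) gives $G(t)>u+m(t)$.

The same arguments apply to $-G$ and $A^-$. Up to $o(1)$, the probability in the lemma thus lies between $P(N(1-\eta)=0)$ and $P(N(1+\eta)=0)$. Apply (5.4) and (5.5), and let $\eta\downarrow0$. $\square$

### 5.3 Proof of Lemma 3.5

Put $\delta=(\log n)^{-2}$ and $K^x=K((x-\cdot)/h)$. Partition $\mathbb R^d$ into cubes of side $\delta h$. Let $Q_j$ be the cubes that meet the support of some $K^x$, $x\in T_n$. Let $\pi_j$ be the probability of $Q_j$ and $n_j$ the number of observations in it.

Let $\bar K^x$ be the step function that equals, on each cube, the value of $K^x$ at its center, and write $\bar K^x_j$ for its value on $Q_j$. Then $|K^x-\bar K^x|=O(\delta)$. Both functions vanish outside $O(\delta^{-d})$ cubes, and both are Lipschitz in $x$ with constant $O(1/h)$. Bernstein's inequality on an $n^{-2}$-net of $T_n$ gives, uniformly in $x\in T_n$,
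$$nh^d(\hat f-E\hat f)(x)=\sum_j\bar K^x_j\,(n_j-n\pi_j)+O_P\big(\delta\sqrt{nh^d\log n}\big).\tag{5.6}$$

By Komlós et al. (1975), the empirical distribution function $F_n$ of a uniform sample and a Brownian motion $B$ can be constructed so that
$$\sup_{0\le v\le1}\big|n(F_n(v)-v)-\sqrt n\,(B(v)-vB(1))\big|=O_P(\log n).$$
Represent the cubes by disjoint subintervals of $[0,1]$ of lengths $\pi_j$. Then, uniformly in $j$,
$$n_j-n\pi_j=\sqrt{n\pi_j}\,\zeta_j-\sqrt n\,\pi_jB(1)+O_P(\log n),$$
with independent standard normal variables $\zeta_j$. Choose the white noise so that $\mathbb B(Q_j)=|Q_j|^{1/2}\zeta_j$, and let $\bar f=\pi_j/|Q_j|$ on $Q_j$. The sum in (5.6) becomes
$$\sqrt n\int\bar K^x\bar f^{1/2}\,d\mathbb B+O_P\big(\sqrt n\,h^d+\delta^{-d}\log n\big).$$

The functions $\bar K^x\bar f^{1/2}-\lambda^{1/2}K^x$ have $L_2$-norm $O(\delta h^{d/2})$. In that norm they are Lipschitz in $x$ with constant $O(h^{d/2-1})$. By Dudley's entropy bound, their integrals against $\mathbb B$ are uniformly $O_P(\delta\sqrt{h^d\log n})$. Divide by $nh^d\sigma_n\asymp\sqrt{nh^d}$. The total error is
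$$O_P\Big(\delta\sqrt{\log n}+h^{d/2}+\frac{\delta^{-d}\log n}{\sqrt{nh^d}}\Big)=O_P\big((\log n)^{-3/2}\big).\qquad\square$$

### 5.4 Proof of (3.12)

We have $F(y,\rho,k)\le P(\|G\|_{(1)}\ge|y|-1)=O(e^{-|y|})$. It therefore suffices to treat $\rho\le\rho_0$ for a small constant $\rho_0$, chosen so that $r\ge1/2$ on $B_{\rho_0}(0)$.

Write $G=G(0)r+G_0$. The field $G_0$ is independent of $G(0)$, with $G_0(0)=0$ and $\xi:=\nabla G_0(0)\sim N(0,I_d)$. Put $T=1+\|G_0\|_{(1)}$. The event defining $F$ is $\{z_-\le G(0)\le z_+\}$, where
$$z_-=\min_{B_\rho(0)}\frac{y-k-G_0}r,\qquad z_+=\max_{B_\rho(0)}\frac{y+k-G_0}r.$$
Since $1/r=1+O(\rho^2)$ on $B_\rho(0)$,
$$z_\pm=y\pm(k+\rho\|\xi\|)+O\big(\rho^2(|y|+T)\big).$$
For small $\rho_0$ this gives $|z_\pm-y|\le|y|/2+cT$. Because $|\varphi'(z)|=O(e^{-4|z|})$, we have $|\varphi'|=O(e^{4cT-2|y|})$ between $y$ and $z_\pm$. Taylor's formula now yields
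$$\Phi(z_+)-\Phi(z_-)=2\varphi(y)(k+\rho\|\xi\|)+O\big((\rho^2+k^2)(|y|+T)^2e^{4cT-2|y|}\big).$$
Take positive parts and then expectations. Since $T$ has all exponential moments, (3.12) follows. $\square$
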